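# δ-Localized Distributions Are Approximately Sparse Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Liu and Tong call a distribution δ-localized if the solutions of its marginal Stein equations have summable gradients. The definition mentions no graph, and we ask whether it nevertheless forces one to exist. For smooth strongly log-concave distributions it does. In any dimension, each component of the score is within $\varepsilon$ in $L^2$ of a function of $\delta^2\varepsilon^{-6-o(1)}$ blocks of variables, and neither exponent can be lowered. The proof recovers the score from Stein solutions with rapidly oscillating data. We also show that approximate sparsity is equivalent to dimension-free control of all low-dimensional marginals by blockwise score errors, for perturbations of bounded relative entropy. Control of single-block marginals alone does not imply sparsity. As applications, δ-localized distributions in this class have Vecchia approximations with bounded conditioning sets, and their scores can be learned from logarithmically many samples without a graph.

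**Keywords:** Stein's method, graphical models, Markov blankets, junta theorems, score matching

**Mathematics Subject Classification:** 60E15, 62H22, 60J60, 35J15

## 1 Introduction

Localized methods for sampling and density estimation replace each component of the score by a function of a few variables. This is exact for a sparse graphical model. Cui, Liu and Tong [10] base their error analysis on a different notion, δ-locality, which is a gradient bound for a Poisson equation. They derive it from a dependency graph of polynomial growth, and from diagonal dominance.

We study the opposite direction. *Does δ-locality imply that each variable interacts appreciably with only a few others, and if so, with how many?* We determine this number up to a subpolynomial factor.

### 1.1 Two notions of locality

Split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_K$. For $J\subseteq[K]$, the symbols $x_J$, $\nabla_J$ and $\pi_J$ denote the corresponding variables, gradient and marginal of a density $\pi$. Expectations are under $X\sim\pi$ unless indicated, and $\mathbb E_J=\mathbb E[\,\cdot\mid X_J]$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the norm of $L^2(\pi)$.

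Let $\mathcal C(\kappa,b)$ be the class of densities $\pi=e^{-V}$, in any dimension, with blocks of size at most $b$ and with
$$V\in C^2,\qquad \kappa^{-1}I\preceq\nabla^2V\preceq I .$$
Put $s=\nabla\log\pi$, $\operatorname{div}_\pi F=\operatorname{div}F+s\cdot F$ and $\mathsf L=\operatorname{div}_\pi\nabla$. The *Stein solution* $u_\phi$ of a Lipschitz function $\phi$ is the mean-zero solution in $H^1(\pi)$ of $\mathsf Lu=\phi-\mathbb E\phi$.

**Definition 1** ([10]). The density $\pi$ is *δ-localized* if $\sum_{j}\|\nabla_ju_\phi\|_{L^\infty}\le\delta$ for every $1$-Lipschitz function $\phi$ of a single block.

The upper Hessian bound $I$ is a normalization. If $mI\preceq\nabla^2V\preceq MI$, then $\sqrt M X$ has law in $\mathcal C(M/m,b)$ and locality constant $M\delta$.

For a positive $C^1$ density $\mu$ with finite first moment, set
$$\operatorname{Err}(\mu\|\pi)=\max_j\|\nabla_j\log(\mu/\pi)\|_{L^1(\mu)} .$$
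By [10, Theorem 4], δ-locality gives
$$\mathsf W_1(\mu_S,\pi_S)\le\delta\,|S|\operatorname{Err}(\mu\|\pi)\tag{1}$$
when $S$ is a single block. In [10, Theorem 5] this is extended to all $S\subseteq[K]$ under either of the two structural assumptions above.

The second notion of locality is approximate conditional independence.

**Definition 2.** For $i\in J\subseteq[K]$, let $\mathsf e_i(J)=\|s_i-\mathbb E_Js_i\|$. We call $J$ an *$\varepsilon$-blanket* of $i$ if $\mathsf e_i(J)\le\varepsilon$.

Thus $\mathsf e_i(J)$ is the distance from $s_i=\nabla_i\log\pi$ to the functions of $x_J$. Since $\mathbb E_Js_i=\nabla_i\log\pi_J$, the logarithmic Sobolev inequality for $\pi(x_i\mid x_{J\setminus i})$ bounds the conditional mutual information:
$$\operatorname{MI}(X_i;X_{J^c}\mid X_{J\setminus i})\le\tfrac{\kappa}{2}\,\mathsf e_i(J)^2 .\tag{2}$$
A bounded condition number alone does not give small blankets. For example, the Gaussian potential $\frac12|x|^2+\frac12x_0N^{-1/2}\sum_{j=1}^Nx_j$ needs of order $N$ coordinates to approximate $s_0$.

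### 1.2 Roadmap: from δ-locality to a graph

Section 2 contains the main result. Theorem 1 gives $\varepsilon$-blankets of size $\delta^2\varepsilon^{-6-o(1)}$, and Theorem 2 shows that order $\delta^2\varepsilon^{-6}$ can be necessary.

Section 3 starts from marginal error bounds instead. Theorem 3 implies that a dimension-free bound such as (1) can hold for all $S$ only if the model is approximately sparse. Proposition 2 shows that the single-block case of (1) implies neither sparsity nor δ-locality.

Sections 4 and 5 give applications. All proofs are in Appendices S2–S4.

### 1.3 Related work

The closest results take the local structure as given. Besides [10], the delocalization theorems of Chen, Cheng, Niles-Weed and Weare [9] and of Lacker and Zhou [17] assume sparse or weak interactions outside the Gaussian case. Gottwald, Liu, Marzouk, Reich and Tong [14] identify $\mathsf e_i(J)$ as the localization error of a score model. They bound it along a diffusion, starting from a dependency graph of polynomial growth.

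Baptista, Marzouk, Morrison and Zahm [4] bound pairwise conditional mutual information by the mean squared mixed derivative of $\log\pi$, and estimate graphs by thresholding it. Inequality (2) follows their approach, and Section 4 uses their graph. Arnese and Lacker [1] study approximate independence of typical marginals, whereas we need conditional independence at every block. We know of no earlier result that derives sparsity from a Stein factor bound or from a marginal inequality.

Theorem 1 resembles the junta theorems of Friedgut [12], Austin [2] and Bouyrie [6], which approximate a function of bounded total influence by a function of few variables. Their hypothesis fails here: the score of a δ-localized distribution can have total influence of order $d^{1/3}$ (Remark 2). Theorem 3 is a nonlinear relative of the approximate sparsity of inverses of well-conditioned sparse matrices [11].

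Our proofs use three classical ideas: the Helffer–Sjöstrand operator [15], the identification of coefficients from oscillating data, as in Calderón [8], and the correctors of homogenization theory [5].

## 2 Markov blankets of δ-localized distributions

### 2.1 The size of a blanket

**Theorem 1.** *For every $p>6$ there is a constant $C=C(p,\kappa,b)$ with the following property. If $\pi\in\mathcal C(\kappa,b)$ is δ-localized and $0<\varepsilon\le1$, then every block has an $\varepsilon$-blanket $J$ with*
$$|J|\le C\,\delta^2\varepsilon^{-p}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $\delta\ge C$ and $0<\varepsilon\le c$, some δ-localized $\pi\in\mathcal C(3,1)$ has a coordinate all of whose $\varepsilon$-blankets satisfy*
$$|J|\ge c\,\delta^2\varepsilon^{-6}.$$

See Appendices S2.2 and S2.3 for the proofs.

**Remark 1.** Theorem 1 needs less than Definition 1. To find a blanket of block $i$, it suffices that $\sum_j\|\nabla_ju_\phi\|_{L^2(\pi)}\le\delta$ for $1$-Lipschitz functions $\phi$ of a single coordinate in that block.

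**Remark 2.** The example behind Theorem 2 explains the exponent. Since the Hessian is bounded, an oscillation of frequency $k$ in $V$ can have amplitude $k^{-2}$. It has size $k^{-1}$ in the score, but only $k^{-3}$ in a Stein solution. Letting its amplitude depend on a normalized sum of $N$ coordinates adds $\sqrt N k^{-3}$ to $\delta$.

For $k=N^{1/6}$ the example has bounded $\delta$, a complete dependency graph, and $\sum_j\|\partial_js_0\|_{L^1(\pi)}\asymp N^{1/3}$. It lies far outside both classes treated in [10].

### 2.2 Stein solutions of marginals

We use the following standard facts for $\pi\in\mathcal C(\kappa,b)$.

- **(F1)** Marginals and conditionals over blocks belong to $\mathcal C(\kappa,b)$ [7].
- **(F2)** We have $\operatorname{Var}f\le\kappa\|\nabla f\|^2$ and $\operatorname{KL}(\mu\|\pi)\le\frac\kappa2\mathsf I(\mu\|\pi)$, where $\mathsf I(\mu\|\pi)=\mathbb E_\mu|\nabla\log(\mu/\pi)|^2$. A centered $1$-Lipschitz $f$ satisfies $\mathbb Ee^{\lambda f}\le e^{\kappa\lambda^2/2}$ [3]. By (F1), $\|f-\mathbb E_Jf\|\le\sqrt\kappa\,\|\nabla_{J^c}f\|$.
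- **(F3)** $\mathsf L$ is self-adjoint on $L^2(\pi)$ with core $C_c^\infty$, and Bochner's formula gives $\|\nabla^2f\|\le\|\mathsf Lf\|$ [3].
- **(F4)** $|\nabla u_\phi|\le\kappa\operatorname{Lip}(\phi)$ [19]. Moreover $\mathcal A\nabla u_\phi=-\nabla\phi$, where $\mathcal A=\nabla^2V-\mathsf L\succeq\kappa^{-1}$ acts on vector fields [15].

For a set $J$, let $\mathsf L_J$ and $\mathcal A_J$ be the operators of $\pi_J$, and put
$$\sigma=\nabla\log\pi_J,\qquad w=s_J-\sigma .$$

**Lemma 1.** *Let $\pi\in\mathcal C(\kappa,b)$.*

*(i) The field $w$ is $2$-Lipschitz, $\mathbb E_Jw=0$, and $\mathbb E_J[ww^\top]\preceq I$.*

*(ii) For Lipschitz $f$, we have $\nabla_J\mathbb E_Jf=\mathbb E_J[\nabla_Jf]+\mathbb E_J[fw]$ and $|\mathbb E_J[fw]|^2\le\mathbb E_J(f-\mathbb E_Jf)^2$.*

*(iii) Let $\phi(x_J)$ be Lipschitz, with Stein solutions $u$ for $\pi$ and $v$ for $\pi_J$. Then*
$$\mathsf L(v-u)=w\cdot\nabla v,\qquad\|v-u\|\le2\kappa\,\|\nabla_{J^c}u\| .$$

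Fix one scalar coordinate $x_\circ$. Let $\partial$ be its partial derivative and $e$ its unit vector. A subscript $\circ$ denotes the corresponding component of a vector field.

**Lemma 2.** *Let $\pi\in\mathcal C(\kappa,b)$.*

*(i) For $f\in H^1(\pi)$, we have $\|s_\circ f\|\le\|f\|+2\|\partial f\|$.*

*(ii) Let $\omega\ge2$ and $\Omega=\{a\le x_\circ\le a+6/\omega\}$. If the vector field $h$ vanishes outside $\Omega$ and $Y=\mathcal A^{-1}h$, then*
$$\|1_\Omega Y\|+\|1_\Omega\nabla Y\|\le C(\kappa)\,\frac{\log\omega}{\omega}\,\|h\| .$$

Both lemmas are proved in Appendix S3.

### 2.3 Recovering the score from oscillating test functions

By Lemma 1(iii), if $u$ depends little on $x_{J^c}$, then $w\cdot\nabla v$ is small in a negative Sobolev norm. To isolate the component $w_\circ$, we choose test functions for which $\nabla v$ is close to $e$ on a thin slab.

Fix an integer $n\ge2$. A *profile* is a function in $C_c^\infty(-3,3)$. Choose the following three functions:

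- $\chi_*\in C_c^\infty(-1,1)$, whose integer translates sum to $1$;
- $\Theta\in C_c^\infty(-2,2)$, with $\Theta'=1$ on $[-1,1]$;
- a profile $\Xi$, with $\Xi^{(2n)}=\chi_*$ on $[-2,2]$.

Put $\theta=\Theta'$ and $\chi=\Xi^{(2n)}$, so that $\theta\chi=\chi_*$.

For a frequency $\omega\ge2$, a profile $f$ and $l\in\mathbb Z$, write $f_l(x)=f(\omega x_\circ-l)$. The symbol $f_l'$ means $(f')_l$. These functions vanish outside the slab $\Omega_l=\{|\omega x_\circ-l|\le3\}$, and each point lies in at most seven slabs. By construction,
$$\sum_l\chi_l\theta_l=1 .\tag{3}$$
Let $u_l$ be the Stein solution of $\phi_l=\omega\theta_l'$, and define
$$\eta_\omega(J)=\omega^{-2}\Big(\sum_l\|\nabla_{J^c}u_l\|^2\Big)^{1/2}.$$

**Proposition 1.** *There are $t_0$ and $C$, depending only on $n$ and $\kappa$, such that for all $\pi\in\mathcal C(\kappa,b)$, all $J$ containing the block of $x_\circ$, and all $t\ge t_0$,*
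$$\|s_\circ-\mathbb E_Js_\circ\|\le C\Big(t^{1-2n}+t^{4n+8}\max_{\omega\in\{t,t^2,\dots,t^{n+2}\}}\eta_\omega(J)\Big).$$

This is the central estimate of the paper. It assumes no locality, and is proved in Appendix S2.1.

## 3 Sparsity and the control of marginals

For a family of distributions of varying dimension, the qualitative forms of sparsity, Stein locality and marginal stability coincide.

**Theorem 3.** *For a family $\mathcal F\subseteq\mathcal C(\kappa,b)$, the following are equivalent.*

**(A)** *For every $\varepsilon>0$ there is $r$ such that every block of every $\pi\in\mathcal F$ has an $\varepsilon$-blanket of size at most $r$.*

**(B)** *For every $\varepsilon>0$ there is $r$ such that, for every $\pi\in\mathcal F$ and every block $i$, some $J$ with $|J|\le r$ satisfies $\|\nabla_{J^c}u_\phi\|\le\varepsilon$ for all $1$-Lipschitz $\phi(x_i)$.*

**(C)** *For all $\varepsilon,r,\Lambda>0$ there is $\tau>0$ such that, for every $\pi\in\mathcal F$, every $S$ with $|S|\le r$, and every positive $C^1$ density $\mu$,*
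$$\operatorname{KL}(\mu\|\pi)\le\Lambda\ \text{ and }\ \operatorname{Err}(\mu\|\pi)\le\tau\quad\Longrightarrow\quad\mathsf W_1(\mu_S,\pi_S)\le\varepsilon .$$

The proof is in Appendix S2.4.

A family that satisfies (1) for all $S$, with a common constant, satisfies (C). Approximate sparsity is therefore necessary for the conclusion of [10, Theorem 5]. In the other direction, Theorems 1 and 3 show that δ-locality, a single-block condition, gives the multi-block control (C) with no structural assumption. The entropy bound in (C) cannot be omitted from the equivalence; see Appendix S1.

The single-block inequality carries less information.

**Proposition 2.** *For every $d\ge3$ there is a density $\pi$ on $\mathbb R^d$, with scalar blocks and $\frac12I\preceq-\nabla^2\log\pi\preceq\frac32I$, such that*
$$\max_j\mathsf W_1(\mu_j,\pi_j)\le2\operatorname{Err}(\mu\|\pi)\qquad\text{for all }\mu .$$
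*Nevertheless, for an absolute $c>0$, one coordinate has no $c$-blanket smaller than $cd$, and the locality constant of $\pi$ is at least $c\sqrt d$.*

The proof is in Appendix S2.5. In particular, δ-locality is not necessary for the conclusion of [10, Theorem 4].

## 4 Application I: dependency graphs and Vecchia approximations

The blankets in Theorem 1 are chosen separately for each block. They can be replaced by the neighborhoods of a single undirected graph. Let $\mathsf G_\tau$ join $i\ne j$ when $\mathbb E|\nabla^2_{ij}\log\pi|^2>\tau$, as in [4]. Let $\mathcal N(i)$ consist of $i$ and its neighbors.

**Corollary 1.** *For $p>8$ there is $c=c(p,\kappa,b)>0$ with the following property. Let $\pi\in\mathcal C(\kappa,b)$ be δ-localized, $0<\varepsilon\le1$ and $\tau=c\,\delta^{-2}\varepsilon^p$. Then $\mathsf G_\tau$ has maximum degree at most $b/\tau$, and $\mathcal N(i)$ is an $\varepsilon$-blanket of $i$ for every $i$.*

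Property (C) passes to marginals, so approximate sparsity does too. This gives sparse factorizations of the kind introduced by Vecchia [20].

**Corollary 2.** *If $\mathcal F\subseteq\mathcal C(\kappa,b)$ satisfies (A), so does the family of all its marginals. In particular, there is $r=r(\varepsilon,\delta,\kappa,b)$ such that, for every δ-localized $\pi\in\mathcal C(\kappa,b)$ and every ordering of the blocks, there are sets $P_i\subseteq[i-1]$ with $|P_i|\le r$ and*
$$\operatorname{KL}\Big(\pi\,\Big\|\,\prod_{i=1}^K\pi(x_i\mid x_{P_i})\Big)\le\varepsilon K .$$

## 5 Application II: score matching without a graph

The score matching guarantee [10, Theorem 7] assumes that the target is exactly Markov on a known graph. For the estimation of the score itself, δ-locality can replace this assumption.

Let $\mathcal D$ be a finite set of smooth compactly supported functions of finitely many variables. A *candidate* is a member of $\mathcal D$ evaluated at a tuple of distinct coordinates. Given independent samples $X^{(1)},\dots,X^{(N)}$ from $\pi$, define $\hat s_\circ$, for each scalar coordinate, as a candidate $g$ minimizing Hyvärinen's loss [16],
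$$\frac1N\sum_{k=1}^N\big(2\,\partial g+g^2\big)(X^{(k)}).$$

**Corollary 3.** *Given $\varepsilon,\delta,\kappa,b$, there are a set $\mathcal D$ and a constant $C$ with the following property. If $\pi\in\mathcal C(\kappa,b)$ is centered and δ-localized, and $N\ge C\log(2d/\alpha)$, then $\max_i\|\hat s_i-s_i\|\le\varepsilon$ with probability at least $1-\alpha$.*

The search over candidates is exhaustive, and $\hat s$ need not be a gradient field. The three corollaries are proved in Appendix S4.

## 6 Conclusion

For well-conditioned log-concave distributions, δ-locality implies an approximate Markov property with blankets of size $\delta^2\varepsilon^{-6-o(1)}$, and both exponents are optimal. Approximate sparsity is also exactly what dimension-free control of marginals requires, in the sense of (C).

We do not know whether Theorem 1 holds at $p=6$, or whether the exponent $8$ in Corollary 1 can be lowered to $6$. We have not optimized the dependence on $\kappa$, and our proof of Theorem 3 is qualitative.

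## S1 Additional remarks

We show that (A) does not imply (C) without the entropy bound. Take the complete $16$-ary tree of depth $n$, with adjacency matrix $\mathsf T$, and let $Q=I-\mathsf T/10$. Since $\mathsf T$ has operator norm at most $8$, the spectrum of $Q$ lies in $[0.2,1.8]$. After a dilation, the laws $\pi=N(0,Q^{-1})$ satisfy (A).

Define $f(0)=1$, $f(1)=5/8$ and $16f(l+1)=10f(l)-f(l-1)$. The characteristic roots are $1/2$ and $1/8$, so $f(l)=O(2^{-l})$. Let $m$ be the vector equal to $f(l)$ at depth $l$. Then $Qm$ vanishes except at the leaves, where it is $O(2^{-n})$.

For $\mu=N(m,Q^{-1})$ we therefore have $\operatorname{Err}(\mu\|\pi)\to0$, while the root marginals stay at distance $1$.

## S2 Proofs of the main results

### S2.1 Proof of Proposition 1

Constants $c,C$ depend only on $n$ and $\kappa$, and $C_f$ may also depend on a profile $f$. We must bound $\|w_\circ\|$.

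Let $t\ge2$. In Steps I–III we fix $\omega\in\{t,\dots,t^{n+2}\}$. Let $v_l$ be the Stein solution of $\phi_l$ for $\pi_J$, and put $z_l=v_l-u_l$. By Lemma 1(iii),
$$\mathsf Lz_l=w\cdot\nabla v_l,\qquad\Big(\sum_l\|z_l\|^2\Big)^{1/2}\le C\omega^2\eta_\omega(J).\tag{4}$$
The functions $s_\circ$ and $\sigma_\circ$ are centered and $1$-Lipschitz. Splitting at level $\sqrt t$ and using (F2), we obtain for every $g$
$$\max\big(\|s_\circ g\|,\|\sigma_\circ g\|\big)\le\sqrt t\,\|g\|+Ce^{-ct}\|g\|_{L^4(\pi)} .\tag{5}$$

**I. Expansion of $\nabla v_l$.** Put
$$\beta_l=\theta_l-\omega^{-1}\sigma_\circ\Theta_l,\qquad R_l=\nabla v_l-\beta_le .$$
We have $\nabla\beta_l=(\omega\theta_l'-\sigma_\circ\theta_l)e-\omega^{-1}\Theta_l\nabla\sigma_\circ$. When we apply $\operatorname{div}_{\pi_J}$, the two terms $\omega\sigma_\circ\theta_l'$ cancel. Hence, in the weak sense,
$$\mathsf L_J\beta_l=\omega^2\theta_l''-(\partial\sigma_\circ+\sigma_\circ^2)\theta_l-\omega^{-1}\operatorname{div}_{\pi_J}(\Theta_l\nabla\sigma_\circ).$$
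By (F4), $\mathcal A_J\nabla v_l=-\omega^2\theta_l''e$. With $\mathsf H_J=-\nabla^2\log\pi_J$, it follows that
$$\mathcal A_JR_l=h_l-\omega^{-1}\operatorname{div}_{\pi_J}(\Theta_l\nabla\sigma_\circ)\,e,\qquad h_l=-(\partial\sigma_\circ+\sigma_\circ^2)\theta_le-\beta_l\mathsf H_Je .$$
Since $|h_l|\le C(1+\sigma_\circ^2)1_{\Omega_l}$, we have $\sum_l\|h_l\|^2\le C$. Lemma 2(ii), applied to $\pi_J$, controls $\mathcal A_J^{-1}h_l$ on $\Omega_l$.

The remainder $Y_l=R_l-\mathcal A_J^{-1}h_l$ satisfies the energy estimate
$$\|\nabla Y_l\|^2+\kappa^{-1}\|Y_l\|^2\le\omega^{-1}\|\Theta_l\|\,\|\nabla Y_l\|,$$
and $\sum_l\|\Theta_l\|^2\le C$. Together these give
$$\sum_l\big(\|1_{\Omega_l}R_l\|^2+\|1_{\Omega_l}\nabla R_l\|^2\big)\le C\omega^{-2}\log^2\omega .\tag{6}$$

Let $G_l=w\cdot R_l$. Both $R_l$ and $1_{\Omega_l}$ are functions of $x_J$. Lemma 1(i) gives
$$\mathbb E_JG_l^2\le|R_l|^2,\qquad\mathbb E_J|\nabla G_l|^2\le8|R_l|^2+2|\nabla R_l|^2 .$$
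Thus (6) also holds with $G_l$ in place of $R_l$.

Given $X_J$, the function $G_l$ is centered and $2|R_l|$-Lipschitz, so $\mathbb E_JG_l^4\le C|R_l|^4$. By (F4), $|R_l|\le C(\omega^2+|\sigma_\circ|)$. Therefore $(\sum_l1_{\Omega_l}G_l^2)^{1/2}$ has $L^4$ norm at most $C\omega^2$. Applying (5) to this function, and using $\omega\le t^{n+2}$, we conclude that
$$\sum_l\mathbb E\Big[1_{\Omega_l}\big((1+s_\circ^2)G_l^2+|\nabla G_l|^2\big)\Big]\le C\,(t/\omega)^2 .\tag{7}$$

**II. Decomposition of $w_\circ$.** By (4), $\mathsf Lz_l=\beta_lw_\circ+G_l$. Multiply by $\chi_l$, sum over $l$, and use (3). This gives
$$w_\circ=A-B[\chi]+D,\tag{8}$$
where
$$A=\sum_l\chi_l\mathsf Lz_l,\qquad B[f]=\sum_lf_lG_l,\qquad D=\omega^{-1}\sigma_\circ w_\circ\sum_l\chi_l\Theta_l .$$
The series converge in $L^2(\pi)$ by (7) and the bounded overlap of the slabs. Since $\omega\ge t$ and $\|w_\circ\|_{L^4}\le C$, inequality (5) yields
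$$\|D\|\le Ct^{-1/2}\|w_\circ\|+Ce^{-ct}.\tag{9}$$

Let $\Pi_{<\lambda}$ and $\Pi_{\ge\lambda}$ be the spectral projections of $\sqrt{-\mathsf L}$. A unit vector $g$ in the range of $\Pi_{<\lambda}$ satisfies $\|\nabla g\|\le\lambda$ and $\|\mathsf Lg\|\le\lambda^2$. Moreover,
$$\mathsf L(\chi_lg)=\chi_l\mathsf Lg+\omega\chi_l'(2\partial g+s_\circ g)+\omega^2\chi_l''g .$$
By Lemma 2(i), $\sum_l\|\mathsf L(\chi_lg)\|^2\le C(\omega+\lambda)^4$. Since $\mathbb E[Ag]=\sum_l\mathbb E[z_l\mathsf L(\chi_lg)]$, the bound (4) gives
$$\|\Pi_{<\lambda}A\|\le C(\omega+\lambda)^2\omega^2\eta_\omega(J).\tag{10}$$

**III. The term $B[\chi]$ away from frequency $\omega$.** For every profile $f$, (7) shows that $B[f]\in H^1(\pi)$ and $\|B[f]\|\le C_f\,t/\omega$. Its gradient is $\omega B[f']e+\sum_lf_l\nabla G_l$. For $g$ in the domain of $\mathsf L$, two integrations by parts give
$$\mathbb E\big[B[f]\,\mathsf Lg\big]=\omega^2\,\mathbb E\big[B[f'']g\big]+\omega\,\mathbb E\Big[g\sum_lf_l'(\partial G_l+s_\circ G_l)\Big]-\mathbb E\Big[\nabla g\cdot\sum_lf_l\nabla G_l\Big].$$
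Hence, by (7),
$$\Big|\mathbb E\big[B[f]\,\mathsf Lg\big]-\omega^2\,\mathbb E\big[B[f'']g\big]\Big|\le C_f\,\frac t\omega\,\big(\omega\|g\|+\|\nabla g\|\big).\tag{11}$$

Suppose first that $\lambda\le\omega$. Taking unit vectors $g$ in the range of $\Pi_{<\lambda}$ in (11), we get
$$\|\Pi_{<\lambda}B[f'']\|\le(\lambda/\omega)^2\|\Pi_{<\lambda}B[f]\|+C_f\,t/\omega^2 .$$
Because $\chi=\Xi^{(2n)}$, this can be iterated $n$ times:
$$\|\Pi_{<\lambda}B[\chi]\|\le C\,\frac t\omega\Big(\big(\lambda/\omega\big)^{2n}+\frac1\omega\Big).\tag{12}$$

Suppose next that $\lambda\ge\omega$. Take $g=\mathsf L^{-1}\tilde g$, where $\tilde g$ is a unit vector in the range of $\Pi_{\ge\lambda}$. Then $\|g\|\le\lambda^{-2}$ and $\|\nabla g\|\le\lambda^{-1}$, so (11) gives
$$\|\Pi_{\ge\lambda}B[f]\|\le(\omega/\lambda)^2\|\Pi_{\ge\lambda}B[f'']\|+C_f\,t/(\omega\lambda).$$
Iterating $n$ times from $f=\chi$, we obtain
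$$\|\Pi_{\ge\lambda}B[\chi]\|\le C\,\frac t\omega\Big(\big(\omega/\lambda\big)^{2n}+\frac1\lambda\Big).\tag{13}$$

**IV. Choice of frequencies.** The left side of (8) does not depend on $\omega$. We may therefore use a different $\omega$ on each spectral band of $\sqrt{-\mathsf L}$. Let $\eta$ be the maximum in the statement.

- On $[0,t^{n+1})$, take $\omega=t^{n+2}$. By (10) and (12), the terms $A$ and $B[\chi]$ contribute at most $Ct^{4n+8}\eta$ and $Ct^{1-2n}$.
- On $[t^a,t^{a+1})$, for integers $n+1\le a\le2n-1$, take $\omega=t^{2n-a}\le t^{a-2}$. Use (10) with $\lambda=t^{a+1}$ and (13) with $\lambda=t^a$. The contributions are at most $Ct^{4n+2}\eta$ and $Ct^{1-2n}$.
- On $[t^{2n},\infty)$, we have directly $\|\Pi_{\ge t^{2n}}w_\circ\|\le t^{-2n}\|\nabla w_\circ\|\le2t^{-2n}$.

Adding these $n+1$ bands and using (9),
$$\|w_\circ\|\le C\big(t^{4n+8}\eta+t^{1-2n}+t^{-1/2}\|w_\circ\|\big).$$
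For $t\ge t_0$ the last term is absorbed into the left side. ∎

### S2.2 Proof of Theorem 1

First, $\delta\ge1$. Indeed, $\phi=x_\circ$ gives $|\mathbb E\,\partial u_\phi|=\operatorname{Var}X_\circ$. This is at least $1$ by the Cramér–Rao inequality, since $\mathbb Es_\circ^2=\mathbb E\,\partial^2V\le1$.

Choose $n\ge 2$ with $6+20/(2n-1)\le p$, and let $t\ge t_0$. Fix a coordinate $x_\circ$ of block $i$ and a frequency $\omega\in\{t,\dots,t^{n+2}\}$. For any finite set of indices $l$ and any signs $\xi_l$, the function $\sum_l\xi_l\phi_l$ is $C\omega^2$-Lipschitz. By δ-locality,
$$\sum_j\Big\|\sum_l\xi_l\nabla_ju_l\Big\|\le C\omega^2\delta .$$
For vectors $y_l$ in a Hilbert space and independent uniform signs, the Khintchine–Kahane inequality [18] states that $(\sum_l\|y_l\|^2)^{1/2}\le\sqrt2\,\mathbb E_\xi\|\sum_l\xi_ly_l\|$. Averaging over the signs and letting the index set increase to $\mathbb Z$, we get
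$$\sum_ja_j\le C\delta,\qquad a_j:=\omega^{-2}\Big(\sum_l\|\nabla_ju_l\|^2\Big)^{1/2}.$$
Apart from the $r$ largest $a_j$, every term is at most $C\delta/r$. The remaining squares therefore sum to at most $C\delta^2/r$.

Let $J$ consist of $i$ and these $r$ indices for each of the at most $b(n+2)$ pairs $(x_\circ,\omega)$. Take $r=\lceil\delta^2t^{12n+14}\rceil$. Then every $\eta_\omega(J)$ is at most $Ct^{-6n-7}$, and Proposition 1 gives
$$\mathsf e_i(J)\le C\sqrt b\,t^{1-2n}.$$
Finally take $t=C'\varepsilon^{-1/(2n-1)}$, with $C'=C'(n,\kappa,b)$ large. Then $J$ is an $\varepsilon$-blanket, and
$$|J|\le C(n,\kappa,b)\,\delta^2\varepsilon^{-(12n+14)/(2n-1)}\le C(n,\kappa,b)\,\delta^2\varepsilon^{-p}.\qquad∎$$

### S2.3 Proof of Theorem 2

We construct a potential with Hessian between $\frac12I$ and $\frac32I$. A dilation then puts the law in $\mathcal C(3,1)$ and changes only absolute constants.

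On $\mathbb R^{N+1}$, with coordinates $x_0,\dots,x_N$, let $y=N^{-1/2}\sum_{j\ge1}x_j$. Fix $\zeta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. For $k\ge1$, put
$$\pi\propto\exp\big(-\tfrac12|x|^2-U(x_0,y)\big),\qquad U=a\,k^{-2}\cos(kx_0)\,\zeta(x_0)\zeta(y).$$
The absolute constant $a>0$ is chosen so that $|\nabla^2U|\le\frac12$ for all $k\ge1$. Below, $c$ and $C$ are absolute constants.

**I. Blankets are large.** We have $s_0+x_0=g(x_0)\zeta(y)$, where $g=ak^{-1}\sin(kx_0)$ on $[-\frac12,\frac12]$. Let $\gamma$ be the standard Gaussian density. Since $\pi\ge c\gamma$, every $J\ni0$ satisfies
$$\mathsf e_0(J)^2\ge c\inf_f\mathbb E_\gamma|s_0-f(x_J)|^2=c\,\mathbb E_\gamma[g^2]\;\mathbb E_\gamma\operatorname{Var}_\gamma\big(\zeta(y)\mid x_J\big).$$
Suppose $|J|\le N/2$. Under $\gamma$, given $x_J$, the variable $y$ is Gaussian with variance in $[\frac12,1]$. Its conditional mean lies in $[-1,1]$ with probability at least $\frac12$. On that event the conditional variance of $\zeta(y)$ is bounded below, by compactness. Hence
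$$\mathsf e_0(J)\ge c/k\qquad\text{whenever }|J|\le N/2 .\tag{14}$$

**II. Test functions of $x_j$ with $j\ge1$.** Let $\mathsf M_t$ be the Jacobian of the Langevin flow with respect to its initial condition. By [10, Lemma 1],
$$|\partial_lu_\phi|\le\int_0^\infty\mathbb E|\mathsf M_t(j,l)|\,dt$$
for $1$-Lipschitz $\phi(x_j)$.

The matrix $\mathsf M_t$ solves $\dot{\mathsf M}_t=-\nabla^2V(X_t)\mathsf M_t$. It has operator norm at most $e^{-t/2}$, preserves the $(x_0,y)$-plane, and equals $e^{-t}I$ on the orthogonal complement. So the $(j,l)$ entry of $\mathsf M_t-e^{-t}I$ has modulus at most $2e^{-t/2}/\sqrt N$ for $l=0$, and at most $2e^{-t/2}/N$ for $l\ge1$. These bounds are deterministic and give $\sum_l\|\partial_lu_\phi\|_{L^\infty}\le9$.

**III. Test functions of $x_0$.** Now $u=u_\phi$ depends only on $(x_0,y)$. It solves the planar Stein equation with potential $W=\frac12(x_0^2+y^2)+U$. Denote partial derivatives by subscripts. We have $|\nabla u|\le2$, so
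$$\sum_l\|\partial_lu\|_{L^\infty}\le2+\sqrt N\,\|u_y\|_{L^\infty}.$$
We claim that $\|u_y\|_{L^\infty}\le Ck^{-3}$. Differentiating the equation gives
$$(1+U_{00}-\mathsf L)u_0=-\phi'-U_{0y}u_y,\qquad(1+U_{yy}-\mathsf L)u_y=-U_{0y}u_0 .$$
Let $\mathbb B_R$ be the centered disc of radius $R$. The coefficients of these equations are bounded on each fixed disc, uniformly in $k$. The interior $W^{2,4}$ estimate [13, Theorem 9.11], applied to the first equation, gives $\|u_0\|_{W^{2,4}(\mathbb B_2)}\le C$. Consequently
$$-U_{0y}u_0=k^{-1}\operatorname{Re}\varrho,\qquad\varrho=e^{ikx_0}\psi,$$
where $\psi$ has compact support in $\mathbb B_2$ and $\|\psi\|_{W^{2,4}}\le C$. In particular, $\psi$ is bounded.

We have the identities
$$-\Delta\varrho=k^2\varrho-2\partial_0(e^{ikx_0}\psi_0)+e^{ikx_0}(\psi_{00}-\psi_{yy}),\qquad\nabla W\cdot\nabla\varrho=\operatorname{div}(\varrho\nabla W)-\varrho\,\Delta W .$$
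They show that $z=u_y-k^{-3}\operatorname{Re}\varrho$ solves
$$(1+U_{yy}-\mathsf L)z=k^{-3}(f+\operatorname{div}F),$$
where $f$ and $F$ are supported in $\mathbb B_2$ and have $L^4$ norms at most $C$.

Testing against $ze^{-W}$ gives $\|z\|\le Ck^{-3}$. The local boundedness estimate for weak solutions [13, Theorem 8.17] then yields
$$\sup_{\mathbb B_3}|z|\le C\Big(\|z\|_{L^2(\mathbb B_6)}+k^{-3}\big(\|f\|_{L^4}+\|F\|_{L^4}\big)\Big)\le Ck^{-3}.$$
Outside $\mathbb B_2$, the function $z$ is a bounded solution of $\mathsf Lz=z$. So $e^{-t}z(X_t)$, stopped when the planar diffusion reaches $\mathbb B_3$, is a bounded martingale. Optional stopping extends the bound to the whole plane, which proves the claim.

**IV. Parameters.** The locality constant is at most $9+C\sqrt Nk^{-3}$. Take $k=c'/\varepsilon$ and $N=\lfloor c''\delta^2k^6\rfloor$, with small absolute constants $c'$ and $c''$. The theorem follows from (14). ∎

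### S2.4 Proof of Theorem 3

Call a set of blocks *bounded* if its size has a bound that depends on the stated parameters, uniformly over $\pi\in\mathcal F$.

**(B) implies (A).** Take $n=2$. Let $J\ni i$ be the set in (B) for an accuracy $\varepsilon'$. As in Appendix S2.2, finite signed sums satisfy
$$\Big\|\sum_l\xi_l\nabla_{J^c}u_l\Big\|\le C\omega^2\varepsilon' .$$
Averaging the square over the signs gives $\eta_\omega(J)\le C\varepsilon'$ for all $\omega$. In Proposition 1, choose first $t$ large and then $\varepsilon'$ small.

**(A) implies (B) and (C).** Fix $S$ with $|S|\le r$ and $\rho>0$. Put $N=\lceil4\kappa^2/\rho^2\rceil$. Taking unions of sufficiently accurate blankets, we find bounded sets $S=J_0\subseteq\dots\subseteq J_N$ with
$$\|s_{J_{k-1}}-\mathbb E_{J_k}s_{J_{k-1}}\|\le\rho/(2\kappa),\qquad1\le k\le N .$$

Let $\phi(x_S)$ be $1$-Lipschitz, and let $v^k$ be its Stein solution for $\pi_{J_k}$. Then $\mathbb E[\nabla v^k\cdot\nabla g]=-\operatorname{Cov}(\phi,g)$ for all $g\in H^1(\pi_{J_k})$. It follows that $\nabla v^k-\nabla v^{k-1}$ is orthogonal to $\nabla v^{k-1}$, and therefore
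$$\sum_{k=1}^N\|\nabla v^k-\nabla v^{k-1}\|^2\le\|\nabla v^N\|^2\le\kappa^2 .$$
For some $k$ we thus have $\|\nabla_{J_k\setminus J_{k-1}}v^k\|\le\rho/2$.

Take $J=J_k$ and $v=v^k$. Split $w\cdot\nabla v$ into the contributions of $J_{k-1}$ and $J_k\setminus J_{k-1}$. Use $|\nabla v|\le\kappa$ for the first and Lemma 1(i) for the second. This gives
$$\|w\cdot\nabla v\|\le\rho .$$
By Lemma 1(iii) and the Poincaré inequality,
$$\|\nabla_{J_N^c}u_\phi\|\le\|\nabla(v-u_\phi)\|\le\sqrt\kappa\,\rho .$$
Since $J_N$ does not depend on $\phi$, this proves (B).

For (C), put $g=|w\cdot\nabla v|$. Given $X_J$, the function $w\cdot\nabla v$ is centered and $2\kappa$-Lipschitz. By (F2), for $\lambda>0$,
$$\mathbb Ee^{\lambda g}\le1+\lambda\|g\|\,\|e^{\lambda g}\|\le1+C\lambda\rho\,e^{C\lambda^2},\qquad C=C(\kappa).$$
The variational formula for relative entropy gives $\mathbb E_\mu g\le\Lambda/\lambda+C\rho e^{C\lambda^2}$.

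If $\operatorname{Err}(\mu\|\pi)<\infty$ and $F$ is a bounded field with $\operatorname{div}_\pi F\in L^1(\mu)$, integration by parts with cutoffs gives
$$\mathbb E_\mu\operatorname{div}_\pi F=-\mathbb E_\mu\big[F\cdot\nabla\log(\mu/\pi)\big].\tag{15}$$
Apply this to $F=\nabla v$, and recall that $\phi-\mathbb E\phi=\mathsf Lv-w\cdot\nabla v$. We obtain
$$|\mathbb E_\mu\phi-\mathbb E\phi|\le\kappa|J_N|\,\tau+\Lambda/\lambda+C\rho e^{C\lambda^2}.$$
Choose $\lambda$, then $\rho$, then $\tau$. Kantorovich duality gives (C).

**(C) implies (A).** The proof has three steps.

*I. A test function is nearly independent of the blocks outside a bounded set.* Let $|S|\le r$ and $\rho>0$. Let $\phi(x_S)$ be $1$-Lipschitz with $|\phi|\le1$. We claim that some bounded $J\supseteq S$ satisfies
$$\operatorname{Var}(\mathbb E_{J^c}\phi)\le\rho .\tag{16}$$
Take $\tau$ from (C) with $\varepsilon=\rho/4$ and $\Lambda=1$. Starting from $J_1=S$, define
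$$f_k=\mathbb E_{J_k^c}\phi-\mathbb E\phi,\qquad J_{k+1}=J_k\cup\{j:\|\nabla_jf_k\|>\tau\}.$$
By Lemma 1(ii), $f_k$ is $C^1$ with $|\nabla f_k|\le1$. Each step therefore adds at most $\tau^{-2}$ blocks. A given $j$ satisfies $\|\nabla_jf_k\|>\tau$ for at most one $k$, because the later functions do not depend on $x_j$.

Let $N=\lceil1/\tau\rceil$ and $\bar f=N^{-1}\sum_{k\le N}f_k$. Then $|\bar f|\le2$ and $\|\nabla_j\bar f\|\le2\tau$ for all $j$. The density $\mu=(1+\bar f/4)\pi$ satisfies $\operatorname{KL}(\mu\|\pi)\le1$ and $\operatorname{Err}(\mu\|\pi)\le\tau$. Hence (C) gives $\mathbb E[\phi\bar f]\le\rho$.

The quantity $\mathbb E[\phi f_k]=\|f_k\|^2$ is nonincreasing in $k$, so (16) holds for $J=J_N$. It continues to hold when $J$ is enlarged.

*II. From test functions to scores.* We claim that, for $|S|\le r$ and $\varepsilon>0$, some bounded $J\supseteq S$ satisfies
$$\|\mathbb E_{S\cup J^c}s_S-\mathbb E_Ss_S\|\le\varepsilon .\tag{17}$$
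We may assume that $\pi$ is centered. Let $q\le br$ be the dimension of $x_S$, and let $\nu$ be the conditional law of $X_S$ given $X_{J^c}$. The square of the left side of (17) equals $\mathbb EZ$, where $Z=\mathsf I(\nu\|\pi_S)$. By Jensen's inequality,
$$\mathbb EZ^2\le16\,\mathbb E|s_S|^4\le C(q,\kappa).$$
It therefore suffices to make $\mathbb P(Z\ge\varepsilon^2/2)$ arbitrarily small.

Let $\mathcal K$ be the set of densities $e^{-W}$ on $\mathbb R^q$ for which $W$ is $\kappa^{-1}$-strongly convex, $\nabla W$ is $1$-Lipschitz, and the mean has norm at most $R$. For these, $|\nabla W(0)|\le R+\sqrt{\kappa q}$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact for $C^1_{\rm loc}$ convergence of potentials. Its tails are uniformly Gaussian, so $\mathsf I$ is continuous on $\mathcal K\times\mathcal K$.

The pairs with $\mathsf I\ge\varepsilon^2/2$ thus form a compact set disjoint from the diagonal. Hence there are $\rho'>0$ and $1$-Lipschitz functions $\phi^1,\dots,\phi^m$, bounded by $1$, such that the two members of each such pair differ by more than $\rho'$ on some $\phi^a$.

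Let $J$ be the union of the sets given by (16) for these functions. By (F1), $\nu\in\mathcal K$ whenever its mean has norm at most $R$. Chebyshev's inequality gives
$$\mathbb P(Z\ge\varepsilon^2/2)\le\kappa q/R^2+m\rho/\rho'^2 .$$
Choose first $R$ large and then $\rho$ small. This proves (17).

*III. Choice of a layer.* Put $J_0=\{i\}$, and let $J_{k+1}$ be the set in (17) for $S=J_k$. Since $|\nabla s_i|^2\le b$, some layer $T=J_{k+1}\setminus J_k$ with $k<\lceil b\kappa/\varepsilon^2\rceil$ satisfies $\kappa\|\nabla_Ts_i\|^2\le\varepsilon^2$.

By (F2), $\|s_i-\mathbb E_{T^c}s_i\|\le\varepsilon$. Since $T^c=J_k\cup J_{k+1}^c$, inequality (17) gives $\|\mathbb E_{T^c}s_i-\mathbb E_{J_k}s_i\|\le\varepsilon$. So the bounded set $J_k$ is a $2\varepsilon$-blanket of $i$. ∎

### S2.5 Proof of Proposition 2

Let $N=d-2$ and $y=N^{-1/2}\sum_{j\ge3}x_j$. With $\gamma$ the standard Gaussian density, put
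$$\pi=(1+a\sin x_1\sin x_2\sin y)\,\gamma .$$
For a small absolute $a>0$, the Hessian bounds hold. Integrating out either $x_1$ or $x_2$ leaves a standard Gaussian.

Let $\phi(x_j)$ be $1$-Lipschitz. By the symmetry between $x_1$ and $x_2$, we may assume $j\ne2$. The Gaussian Stein equation provides $g(x_j)$ with $|g|\le1$ and $g'-x_jg=\phi-\mathbb E\phi$. Hence
$$\operatorname{div}_\pi(ge_j)=\phi-\mathbb E\phi+g\,(s_j+x_j).$$
Given all coordinates except $x_2$, the last term has mean zero and is $\frac12$-Lipschitz in $x_2$. The conditional law of $X_2$ is $\frac12$-strongly log-concave. Its one-dimensional Stein equation therefore provides $h$ with $|h|\le1$ and $\operatorname{div}_\pi(he_2)=g\,(s_j+x_j)$. Applying (15) to $F=ge_j-he_2$ proves the marginal inequality.

On the other hand,
$$s_1+x_1=\frac{a\cos x_1\sin x_2\sin y}{1+a\sin x_1\sin x_2\sin y}$$
is nonconstant in $y$ whenever $\cos x_1\sin x_2\ne0$. Conditioning also on $x_1$ and $x_2$, the argument for (14) gives $\mathsf e_1(J)>c$ whenever $|J|\le N/2$. After a dilation, Theorem 1 then implies $C\delta^2\ge N/2$. ∎

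## S3 Proofs of the auxiliary lemmas

### S3.1 Proof of Lemma 1

Differentiation under the integral gives $\sigma=\mathbb E_Js_J$. It also gives the formula in (ii), because $w=\nabla_J\log\pi(x_{J^c}\mid x_J)$. Applying that formula to the components of $s_J$, we get
$$-\nabla^2\log\pi_J=\mathbb E_J[\nabla^2_{JJ}V]-\mathbb E_J[ww^\top].$$
The left side is positive definite by (F1), so $\mathbb E_J[ww^\top]\preceq I$. Both $s$ and $\sigma$ are $1$-Lipschitz, which completes (i). The inequality in (ii) follows from (i) and the Cauchy–Schwarz inequality.

For $h\in C_c^\infty$ in the variables $x_J$, we have
$$\mathsf Lh=\mathsf L_Jh+w\cdot\nabla h,\qquad\|w\cdot\nabla h\|\le\|\nabla h\| .$$
Since $\mathsf L$ is closed, this extends to the domain of $\mathsf L_J$. Taking $h=v$ proves the identity in (iii).

Put $z=v-u$ and $z^\perp=z-\mathbb E_Jz=\mathbb E_Ju-u$. By (F2), $\|z^\perp\|\le\sqrt\kappa\,\|\nabla_{J^c}u\|$. Let $h$ solve $\mathsf L_Jh=\mathbb E_Jz$, so that $\|\nabla h\|\le\sqrt\kappa\,\|\mathbb E_Jz\|$. Because $\mathbb E_J\mathsf Lz=0$,
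$$0=\mathbb E[z\,\mathsf Lh]=\|\mathbb E_Jz\|^2+\mathbb E[z^\perp\,w\cdot\nabla h].$$
Therefore $\|\mathbb E_Jz\|\le\sqrt\kappa\,\|z^\perp\|$, and $\|z\|\le(\kappa+\sqrt\kappa)\|\nabla_{J^c}u\|$. ∎

### S3.2 Proof of Lemma 2

For $f\in C_c^\infty$, integration by parts gives
$$\|s_\circ f\|^2=-\mathbb E\,\partial(s_\circ f^2)\le\|f\|^2+2\|s_\circ f\|\,\|\partial f\| .$$
This proves (i), by density.

Let $\rho(a)$ be the integral of $f^2\pi$ over the hyperplane $\{x_\circ=a\}$. By (i),
$$\sup\rho\le\int|\rho'|\le\mathbb E\big|2f\partial f+s_\circ f^2\big|\le\|f\|\big(\|f\|+4\|\nabla f\|\big).$$
Hence, for all $f\in H^1(\pi)$,
$$\|1_\Omega f\|^2\le\frac6\omega\,\|f\|\big(\|f\|+4\|\nabla f\|\big).\tag{18}$$
Summing over components, (18) also holds for vector and matrix fields.

For $\lambda=2^k\kappa^{-1/2}$ with $k\ge0$, let $Q_\lambda$ be the spectral projection of $\mathcal A$ onto $[\lambda^2,4\lambda^2)$. These projections sum to the identity. By (F3), a field $F$ in the range of $Q_\lambda$ satisfies
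$$\|\nabla F\|\le2\lambda\|F\|,\qquad\|\nabla^2F\|\le\|\mathsf LF\|\le(4\lambda^2+1)\|F\| .$$
Put $a_\lambda=\min(1,\lambda/\omega)^{1/2}$. Applying (18) to $F$ and to $\nabla F$, or the trivial bound when $\lambda\ge\omega$, gives
$$\|1_\Omega F\|\le Ca_\lambda\|F\|,\qquad\|1_\Omega\nabla F\|\le C\lambda a_\lambda\|F\|,\qquad C=C(\kappa).$$
Since $h=1_\Omega h$, the adjoint of the first bound gives $\|Q_\lambda h\|\le Ca_\lambda\|h\|$. So $\|Q_\lambda Y\|\le C\lambda^{-2}a_\lambda\|h\|$. Summing over $\lambda$,
$$\|1_\Omega Y\|+\|1_\Omega\nabla Y\|\le C\sum_\lambda\min(\lambda^{-1},\omega^{-1})\,\|h\|\le C\,\frac{\log\omega}{\omega}\,\|h\| .\qquad∎$$

## S4 Proofs for the applications

**Proof of Corollary 1.** The degree bound follows from $\sum_j|\nabla_js_i|^2\le b$.

Put $\varepsilon'=\varepsilon/(3\sqrt\kappa)$. By Theorem 1, block $i$ has an $\varepsilon'$-blanket $J$ with $|J|\le C\delta^2\varepsilon^{2-p}$. For small $c$ we have $|J|\tau\le\varepsilon'^2$. Let $T=J\setminus\mathcal N(i)$. Lemma 1(ii) gives
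$$\|\nabla_T\mathbb E_Js_i\|\le\|\nabla_Ts_i\|+\mathsf e_i(J)\le2\varepsilon' .$$
Applying (F2) to $\pi_J$, we conclude that
$$\mathsf e_i(\mathcal N(i))\le\mathsf e_i(J\setminus T)\le\varepsilon'+2\sqrt\kappa\,\varepsilon'\le\varepsilon.\qquad∎$$

**Proof of Corollary 2.** Given a marginal $\pi_T$ and a density $\mu$ in the variables $x_T$, put $\tilde\mu=(\mu/\pi_T)\,\pi$. Its $T$-marginal is $\mu$, and
$$\operatorname{KL}(\tilde\mu\|\pi)=\operatorname{KL}(\mu\|\pi_T),\qquad\operatorname{Err}(\tilde\mu\|\pi)=\operatorname{Err}(\mu\|\pi_T).$$
So (C) passes to marginals with the same parameters. By (F1) and Theorem 3, (A) passes to marginals as well.

By Theorem 1, this applies to the family of all δ-localized members of $\mathcal C(\kappa,b)$. Let $P_i\cup\{i\}$ be a bounded $\sqrt{2\varepsilon/\kappa}$-blanket of $i$ in $\pi_{[i]}$. By the chain rule, the relative entropy in the statement equals
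$$\sum_i\operatorname{MI}(X_i;X_{[i-1]\setminus P_i}\mid X_{P_i}).$$
Each term is at most $\varepsilon$ by (2). ∎

**Proof of Corollary 3.** Put $\varepsilon'=\varepsilon/(3\sqrt b)$. By Theorem 1, each $s_\circ$ is within $\varepsilon'$ of a function $\sigma_\circ$ of at most $q=q(\varepsilon,\delta,\kappa,b)$ coordinates. This function is centered and $1$-Lipschitz, so $|\sigma_\circ(0)|\le\sqrt{\kappa q}$.

The coordinates have uniformly Gaussian tails. Truncation, mollification and the Arzelà–Ascoli theorem therefore give a finite set $\mathcal D$, independent of $\pi$, such that some candidate is within $2\varepsilon'$ of $s_\circ$.

The population loss of a candidate $g$ is $\|g-s_\circ\|^2-\|s_\circ\|^2$, and the summands of the empirical loss are uniformly bounded. There are at most $|\mathcal D|d^{q+1}$ pairs of a coordinate and a candidate. By Hoeffding's inequality, $N\ge C\log(2d/\alpha)$ samples make all empirical losses accurate to $2\varepsilon'^2$ with probability at least $1-\alpha$.

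On that event, $\|\hat s_\circ-s_\circ\|^2\le8\varepsilon'^2$ for every coordinate. Summing over the coordinates of a block gives the result. ∎
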